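# Explaining Both Classes with One Random Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

Majoritary reasons are a tractable substitute for the sufficient reasons of a random forest. Since they depend on the trees and not only on the classifier, one may try to rewrite the forest so that the two notions coincide. We ask whether doing so for both classes is harder than doing so for each class separately, and we show that it is exponentially harder. We construct a classifier on $n$ features that has two forests of polynomial size, one with perfect majoritary reasons for positive instances and the other for negative instances. Yet every single forest for this classifier either has size $2^{\Omega((n/\log n)^{1/3})}$, or has an instance whose minimal majoritary reasons are longer than its minimal sufficient reasons by $\Omega(n)$ features. We also determine the worst-case cost of rewriting $m$ trees of size $s$, for every fixed odd $m$. Up to polylogarithmic factors, it is $s^{(m+1)/2}$ for one class and $s^m$ for both. So, when both classes matter, merging the whole forest into one decision tree is essentially optimal. All bounds are unconditional.

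## 1 Introduction

A random forest classifies an instance by a majority vote of decision trees. The prediction can be explained by a *sufficient reason*, that is, an inclusion-minimal set of features of the instance that forces the outcome of the vote. Recognizing such reasons is DP-complete [10]. Audemard, Bellart, Bounia, Koriche, Lagniez and Marquis [2] therefore proposed *majoritary reasons*, which force the individual votes of more than half of the trees. A greedy algorithm finds one in polynomial time, but the result may include irrelevant features.

Equivalent forests have the same sufficient reasons, whereas their majoritary reasons can differ. Irrelevant features can thus be removed by changing the forest, without changing any prediction. For the problems studied in [2], it is enough to consider positive instances, since negating the forest exchanges the classes. This symmetry does not settle the rewriting problem, because it produces one forest for each class. Can the two forests be combined?

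**Related Work.** It is shown in [2] that the majoritary reasons of a particular forest can be arbitrarily longer than its sufficient reasons. The forest used there computes a constant, so the defect disappears after rewriting. The coNP-hardness of the implicant test [2] implies that a perfect rewriting of polynomial size does not always exist, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. This obstacle is already present for one class. Variants of majoritary reasons are studied in [3, 6]. Forests have also been rewritten into single trees [14], forests with fewer trees [1], and tractable circuits [11].

The closest unconditional lower bounds concern *hazard-free* circuits, in which gate-by-gate evaluation of a partial assignment must find the output whenever the output is determined [9, 12]. Those bounds come from the monotone complexity of the implicants covering one fixed instance. An argument of that kind involves only one class, so it cannot separate one class from two. Our main external tool is instead the product theorem of Nisan, Rudich and Saks [13]. To our knowledge, the question above has not been considered before.

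**Contributions.** We give a general method for proving that no small forest explains both classes (Proposition 2). It yields an exponential separation between explaining each class and explaining both, even if a number of extra features linear in $n$ is tolerated (Proposition 3). We then obtain the exact exponent of the rewriting cost for every odd number of trees (Propositions 4 and 5). The two-class lower bounds remain valid when the new ensemble has arbitrary real weights (Proposition 6). Proofs are gathered at the end of the paper.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base 2. A *term* is a consistent conjunction of literals, also viewed as a set. It *covers* the instances that satisfy it. We write $t\models f$ if $t$ is an *implicant* of $f$, that is, if $f$ equals 1 on every instance covered by $t$.

Decision trees test Boolean variables, none of them twice on a path. The size $|T|$ of a tree is its number of nodes, and its depth is the largest number of tests on a path. A *forest* $F$ is a nonempty multiset of trees, of size $|F|=\sum_{T\in F}|T|$. An instance $z$ is *positive*, written $F(z)=1$, if more than half of the trees output 1. Otherwise it is *negative*.

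A term $t$ *carries* $F$ if $t\models T$ for more than half of the trees $T\in F$. It *defeats* $F$ if $t\models\neg T$ for more than half of them. For a positive instance $z$:

- a *sufficient reason* is an inclusion-minimal term that covers $z$ and implies $F$;
- a *majoritary reason* is an inclusion-minimal term that covers $z$ and carries $F$.

For a negative instance, the term must instead imply $\neg F$, or defeat $F$, respectively. As in [2], a reason is called *minimal* when it has the fewest literals. We denote the sizes of the minimal sufficient and minimal majoritary reasons by $\mathrm{sr}_F(z)$ and $\mathrm{mr}_F(z)$, so that $\mathrm{sr}_F(z)\le\mathrm{mr}_F(z)$. If the vote on $z$ is tied, we set $\mathrm{mr}_F(z)=\infty$. Section 3.5 shows that nothing depends on this convention.

## 3 Exact Random Forests

### 3.1 Exactness and Gap

**Definition 1.** A forest $F$ is *positively exact* if the majoritary reasons of every positive instance are precisely its sufficient reasons. *Negatively exact* is defined likewise, and $F$ is *exact* if it is both. The *gap* of $F$ is
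$$\mathrm{gap}(F)=\max_z\,\big(\mathrm{mr}_F(z)-\mathrm{sr}_F(z)\big),$$
where $z$ ranges over the instances of both classes.

**Proposition 1.** *A forest $F$ is positively exact if and only if every implicant of $F$ carries $F$. It is negatively exact if and only if every implicant of $\neg F$ defeats $F$.*

In particular, a forest consisting of one tree is exact.

**Example 1.** Let $f$ be "if $x_1$ then $x_2$ else $x_3$". Writing trees as formulas, $f$ is computed by both
$$F^+=\{\overline x_1\vee x_2,\ x_1\vee x_3,\ 0\}\qquad\text{and}\qquad F^-=\{x_1\wedge x_2,\ \overline x_1\wedge x_3,\ 1\}.$$
The forest $F^+$ is positively exact, but the implicant $\overline x_2\wedge\overline x_3$ of $\neg f$ does not defeat it. The forest $F^-$ is negatively exact, but the implicant $x_2\wedge x_3$ of $f$ does not carry it. Both forests have gap 0.

Thus even a zero gap is a weaker requirement than exactness. Our two-class lower bounds only assume that the gap is small.

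### 3.2 Grid Classifiers

We start from a function, possibly partial, that shallow trees cannot predict.

**Definition 2.** Let $d$ and $1/\varepsilon$ be positive integers and let $\gamma>0$. A function $h:X\to\{0,1\}$, where $X\subseteq\{0,1\}^\nu$, is *$(d,\varepsilon,\gamma)$-hard* if there is a distribution $\mu$ on $X$ under which

1. every tree of depth less than $d$ differs from $h$ with probability at least $\varepsilon$;
2. every term $t$ is satisfied with probability at most $2^{-\gamma|t|}$.

Given such an $h$ and an integer $r\ge2$, put
$$W=2^{12}/\varepsilon^2,\qquad n_0=r^2\nu,\qquad K=Wn_0,\qquad n=n_0+2K.$$
We use $n$ variables. The *data* $x=(x_{ij})$ form an $r\times r$ matrix of *cells* $x_{ij}\in\{0,1\}^\nu$, and $x$ is *legal* if all its cells belong to $X$. The other variables form two *selectors* $u,v\in\{0,1\}^K$. The *label* of a position $p\in[K]$ is the element of $[r]$ congruent to $p$ modulo $r$. Let $\alpha(u)$ be the label of the first 1 in $u$, with $\alpha(\mathbf 0)=0$.

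**Definition 3.** A *grid classifier of order $r$ over $h$* is a Boolean function of the form $f(x,u,v)=\varphi(x,\alpha(u),\alpha(v))$ such that, for all legal $x$ and all $i,j\in[r]$,
$$\varphi(x,i,j)=h(x_{ij}),\qquad\varphi(x,i,0)=1,\qquad\varphi(x,0,j)=0.$$

**Proposition 2.** *Let $h$ be $(d,\varepsilon,\gamma)$-hard, and let $f$ be a grid classifier over $h$ of order $r\ge\max\{2,8\gamma d/\varepsilon\}$. Every forest $G$ computing $f$ with $\mathrm{gap}(G)\le n/(3W^2)$ satisfies*
$$|G|\ \ge\ \frac{2^{\gamma d}}{6r^2}.$$

Here is the idea. An instance that selects row $i$ and no column is positive. A short reason for it rules out the columns in which row $i$ has value 0, and leaves almost all other columns selectable. Symmetrically, each column gives a negative instance and a short reason for it.

Each of these $2r$ reasons forces a majority of the trees, so some tree is forced by more than $r$ of them. The rows and columns that force this tree form a rectangle of at least $r$ cells. On this rectangle, the row reasons make the tree correct where $h=1$, and the column reasons make it correct where $h=0$, with few exceptions. The tree therefore predicts many independent copies of $h$, which is very unlikely for a small tree. Both classes are needed to obtain the rectangle.

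### 3.3 One Class versus Both Classes

Our main result is the following separation.

**Proposition 3.** *For infinitely many $n$, there is an explicit Boolean function $f$ on $n$ variables such that*

1. *$f$ is computed by a positively exact forest of size $n^{O(1)}$;*
2. *$f$ is computed by a negatively exact forest of size $n^{O(1)}$;*
3. *every forest $G$ computing $f$ with $\mathrm{gap}(G)\le2^{-34}n$ has size $2^{\Omega((n/\log n)^{1/3})}$.*

Since no reason has more than $n$ literals, the tolerance in item 3 is optimal up to its constant, which we have not tried to improve. By keeping the two small forests side by side, one can compute a sufficient reason for any instance with the greedy algorithm of [2]. No single small forest can replace the pair.

For $h$ we use the inversion of a permutation, a classical problem with short witnesses for both answers [4]. Illegal data are handled by monotone formulas, in the spirit of slice functions [5]. This is what makes each small forest exact on its entire class, including instances with illegal data.

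### 3.4 Forests with a Given Number of Trees

We now turn to the cost of rewriting an arbitrary forest. The upper bounds use the standard stacking of trees (see, e.g., [14]).

**Proposition 4.** *Let $m$ be odd, and let $F$ consist of $m$ trees of size at most $s$. Then $F$ is equivalent to a positively exact forest of size at most $2^ms^{(m+1)/2}$, and to an exact forest of size at most $s^m$.*

Neither exponent can be lowered, however many trees the new forest has.

**Proposition 5.** *There is an absolute constant $c$ with the following property. Let $m\ge3$ be odd, let $s\ge2$, and put $\tilde s=s/(m\log s)^c$.*

1. *There is a forest of $m$ trees of size at most $s$ such that every equivalent positively exact forest has size at least $\tilde s^{\,(m+1)/2}$.*
2. *There is a forest of $m$ trees of size at most $s$, on some number $n$ of variables, such that every equivalent forest with gap at most $2^{-30}n/m^4$ has size at least $\tilde s^{\,m}$. In particular, this holds for every equivalent exact forest.*

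**Example 2.** For forests of three trees, explaining the positive class perfectly has quadratic cost in the worst case, and explaining both classes has cubic cost, up to polylogarithmic factors.

### 3.5 Weighted Ensembles

Let $G$ be an ensemble of trees with real-valued leaves, which classifies $z$ as positive when $\sum_{T\in G}T(z)>0$. Write $\min_tT$ and $\max_tT$ for the extreme values of $T$ on the instances covered by $t$. A *tree-specific explanation* [3] is an inclusion-minimal term $t$ covering $z$ such that $\sum_T\min_tT>0$ if $z$ is positive, and $\sum_T\max_tT\le0$ if $z$ is negative. With leaves $\pm1$, these are the majoritary reasons, except that half of the trees now suffice for the negative class.

**Proposition 6.** *Proposition 2, item 3 of Proposition 3 and item 2 of Proposition 5 remain true when the new ensemble has real-valued leaves and its gap is measured with tree-specific explanations.*

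## 4 Conclusion

The sparsity of majoritary reasons involves a trade-off between the two classes. A classifier may have a small forest that explains acceptances perfectly and another that explains rejections perfectly, while every small forest loses linearly many features on some instance. For a fixed odd number $m$ of trees, requiring both classes raises the exponent of the rewriting cost from $(m+1)/2$ to $m$. These are worst-case results, and we make no claim about forests learned from data.

Proposition 3 gives a ratio $\mathrm{mr}/\mathrm{sr}$ bounded away from 1. We leave open whether an unbounded ratio can be forced under its first two conditions, and whether its size bound can be raised to $2^{\Omega(n)}$.

## References

[1] T. Akutsu, A. A. Melkman, A. Takasu. On the trade-off between the number of nodes and the number of trees in a random forest. arXiv:2312.11540.

[2] G. Audemard, S. Bellart, L. Bounia, F. Koriche, J.-M. Lagniez, P. Marquis. Trading complexity for sparsity in random forest explanations. AAAI 2022. arXiv:2108.05276.

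[3] G. Audemard, J.-M. Lagniez, P. Marquis, N. Szczepanski. Computing abductive explanations for boosted trees. AISTATS 2023.

[4] C. H. Bennett, J. Gill. Relative to a random oracle $A$, $\mathrm P^A\ne\mathrm{NP}^A\ne\text{co-NP}^A$ with probability 1. *SIAM J. Comput.*, 1981.

[5] S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[6] L. Bounia, I. Setitra. Computing improved explanations for random forests: $k$-majoritary reasons. SciTePress, 2025.

[7] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, G. Turán. Threshold circuits of bounded depth. *J. Comput. Syst. Sci.*, 1993.

[8] J. Håstad, M. Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1991.

[9] C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov, K. Sreenivasaiah. On the complexity of hazard-free circuits. *J. ACM*, 2019.

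[10] Y. Izza, J. Marques-Silva. On explaining random forests with SAT. IJCAI 2021.

[11] C. Ji, A. Darwiche. Circuit representations of random forests with applications to XAI. arXiv:2602.08362.

[12] S. Jukna. Notes on hazard-free circuits. arXiv:2012.10976.

[13] N. Nisan, S. Rudich, M. Saks. Products and help bits in decision trees. FOCS 1994, 318–329.

[14] S. Ordyniak, G. Paesani, M. Rychlicki, S. Szeider. Explaining decisions in ML models: a parameterized complexity analysis. arXiv:2407.15780.

[15] A. Panconesi, A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM J. Comput.*, 1997.

## Proofs

### Proof of Proposition 1

A term that carries $F$ implies $F$. If the converse holds, the two families of terms are equal, and so are their inclusion-minimal members covering any given instance.

Now let $F$ be positively exact. Any implicant $t$ contains an inclusion-minimal implicant, which is a sufficient reason for each instance it covers. This subterm is a majoritary reason, so $t$ carries $F$. The negative case is identical. ∎

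### Proof of Proposition 2

We use the product theorem of [13], and recall its proof for completeness.

**Lemma** (Nisan, Rudich and Saks). *Let $y_1,\dots,y_k$ be independent random Boolean vectors and let $h_1,\dots,h_k$ be Boolean functions. Let $\rho_i(d)$ be the largest probability with which a tree over $y_i$ of depth at most $d$ outputs $h_i(y_i)$. If each $T_i$ is a tree of depth at most $d_i$ over all the variables of $y=(y_1,\dots,y_k)$, then*
$$\Pr[\,T_i(y)=h_i(y_i)\text{ for all }i\,]\le\prod_i\rho_i(d_i).$$

*Proof.* We use induction on $k+\sum_id_i$, the case $k=0$ being trivial. If some $T_i$ is a leaf, its correctness depends only on $y_i$ and has probability at most $\rho_i(d_i)$. Condition on $y_i$ and apply the induction hypothesis to the other trees.

Otherwise, let the root of $T_i$ test a variable of $y_{\pi(i)}$, and let $Z$ be a cycle of the map $\pi$, possibly a loop. The roots of the trees $T_i$ with $i\in Z$ test exactly one variable $\xi_j$ of each $y_j$ with $j\in Z$. Condition on these variables. The vectors stay independent, and the depth bound of each tree on the cycle drops by one. By induction, the conditional probability of success is at most
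$$\prod_{j\in Z}\rho_j(d_j-1\mid\xi_j)\prod_{j\notin Z}\rho_j(d_j),$$
where $\rho_j(\cdot\mid\xi_j)$ refers to the conditional distribution of $y_j$. The $\xi_j$ are independent, and $\mathbb E\,\rho_j(d_j-1\mid\xi_j)\le\rho_j(d_j)$ because a tree may test $\xi_j$ first. Taking expectations proves the lemma. ∎

Let $G$ be as in the proposition and put $g=n_0/W$. Since $n\le3Wn_0$, we have $\mathrm{gap}(G)\le g$. Each label has $P=K/r$ positions. Call a position *early* if it is at most $n_0$. Each label has $n_0/r=P/W$ early positions. Let $e_p$ denote the $p$th unit vector. A random $x$ always has independent cells with distribution $\mu$.

**Step 1: short reasons leave most positions free.** Fix a legal $x$ and an early position $p$ with label $i$. Choose a minimal majoritary reason $t_p$ for the positive instance $(x,e_p,\mathbf 0)$. We claim:

> At most $4n_0/W$ early positions $q$ satisfy both $\overline v_q\in t_p$ and $h(x_{ij})=1$, where $j$ is the label of $q$.

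Let $a$ be the number of labels $j$ with $h(x_{ij})=0$. We obtain an implicant of $f$ by keeping the literals of the instance on the data, on $u_1,\dots,u_p$, and on the positions of $v$ with these $a$ labels. Hence
$$|t_p|\le2n_0+aP+g\le3n_0+aP.$$

Call a label *closed* if $t_p$ contains $\overline v_q$ for all $P$ positions $q$ with that label. The $a$ labels above are closed, since otherwise $t_p$ would cover a negative instance $(x,e_p,e_q)$. So at most $3n_0/P$ other labels are closed, and they account for at most $3n_0/W$ early positions.

Next, delete from $t_p$ all literals $\overline v_q$ whose label is not closed. Both before and after the deletion, the possible values of $\alpha(v)$ are 0 and the labels that are not closed. Since $f$ depends on $v$ only through $\alpha(v)$, the shorter term is still an implicant covering the instance. So at most $g=n_0/W$ literals were deleted. This proves the claim.

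Symmetrically, for each early position $q$ with label $j$, choose a minimal majoritary reason $t'_q$ for the negative instance $(x,\mathbf 0,e_q)$. At most $4n_0/W$ early positions $p$ satisfy both $\overline u_p\in t'_q$ and $h(x_{ij})=0$, where $i$ is the label of $p$. The terms $t_p$ and $t'_q$ depend on $x$.

**Step 2: one position for each label.** For $i,j\in[r]$, choose an early position $p_i$ with label $i$ and an early position $q_j$ with label $j$, uniformly and independently. Call the cell $(i,j)$ *blocked* if
$$h(x_{ij})=1\text{ and }\overline v_{q_j}\in t_{p_i},\qquad\text{or}\qquad h(x_{ij})=0\text{ and }\overline u_{p_i}\in t'_{q_j}.$$
For fixed $x$ and $p_i$, Step 1 bounds the expected number of blocked cells of the first kind in row $i$ by $(4n_0/W)/(n_0/r)=4r/W$. The same bound holds for the second kind in each column. So the expected number of blocked cells is at most $8r^2/W$.

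By averaging, we can fix all the $p_i$ and $q_j$ so that this bound holds for the expectation over $x$. Put $\eta=\varepsilon/16$, and call $x$ *good* if at most $16r^2/W=\eta^2r^2$ cells are blocked. By Markov's inequality,
$$\Pr[x\text{ is good}]\ge1/2.\tag{1}$$

For $T\in G$, let $T^{ij}$ be the tree over the data obtained by setting $u=e_{p_i}$ and $v=e_{q_j}$. If $(i,j)$ is not blocked, then $(x,e_{p_i},e_{q_j})$ is covered by $t_{p_i}$ when $h(x_{ij})=1$, and by $t'_{q_j}$ when $h(x_{ij})=0$. Consequently,
$$t_{p_i}\models T,\quad t'_{q_j}\models\neg T,\quad(i,j)\text{ not blocked}\quad\Longrightarrow\quad T^{ij}(x)=h(x_{ij}).\tag{2}$$

**Step 3: some tree is almost correct on a rectangle.** By a *rectangle* we mean a set $I\times J\subseteq[r]^2$ with $|I|+|J|=r+1$. We claim:

> For every good $x$, there are $T\in G$ and a rectangle such that $T^{ij}(x)\ne h(x_{ij})$ on at most a fraction $\varepsilon/4$ of its cells.

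Put $r'=r-\lfloor\eta r\rfloor$. At most $\lfloor\eta r\rfloor$ rows contain more than $\eta r$ blocked cells, and likewise for columns. Choose a set $I_0$ of $r'$ rows and a set $J_0$ of $r'$ columns, each row and column having at most $\eta r$ blocked cells. For $T\in G$, let
$$I_T=\{i\in I_0:t_{p_i}\models T\},\qquad J_T=\{j\in J_0:t'_{q_j}\models\neg T\}.$$
Every $t_{p_i}$ carries $G$ and every $t'_{q_j}$ defeats $G$. Averaging over the trees gives a $T$ with
$$|I_T|+|J_T|\ge r'+1.\tag{3}$$
Both sets are then nonempty. Take nonempty subsets $I\subseteq I_T$ and $J'\subseteq J_T$ with $|I|+|J'|=r'+1$.

Suppose that $|I|\le|J'|$, the other case being symmetric. Let $J=J'\cup([r]\setminus J_0)$. Then $I\times J$ is a rectangle and $|J|>r/2$. By (2), an error in this rectangle occurs only at a blocked cell or in a column outside $J_0$. Each of its rows thus has at most $2\eta r\le(\varepsilon/4)|J|$ errors, which proves the claim.

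**Step 4: this is unlikely in a small forest.** Put $\theta=r^22^{-\gamma d}$. We must show that $|G|\ge1/(6\theta)$, so we may assume $\theta\le1/2$.

Call $x$ *deep* if it reaches a node at depth $d$ in some $T^{ij}$. These trees have at most $r^2|G|$ nodes in total. By item 2 of Definition 2 and the independence of the cells, a given node at depth $d$ is reached with probability at most $2^{-\gamma d}$. Hence
$$\Pr[x\text{ is deep}]\le\theta|G|.\tag{4}$$

Truncate each $T^{ij}$ by replacing its internal nodes at depth $d-1$ with 0-leaves. This does not change its output unless $x$ is deep. Fix $T\in G$ and a rectangle with $k$ cells. Let $Y_{ij}$ be the indicator that the truncated $T^{ij}$ outputs $h(x_{ij})$. For any set $S$ of cells, conditioning on the other cells and applying the lemma gives
$$\mathbb E\prod_{(i,j)\in S}Y_{ij}\le(1-\varepsilon)^{|S|}.$$
We turn this into a tail bound as in [15]. With sums and products taken over the rectangle, expanding the product gives
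$$\mathbb E\,2^{\sum Y_{ij}}=\mathbb E\prod(1+Y_{ij})\le(2-\varepsilon)^k.$$
By Markov's inequality,
$$\Pr\Big[\sum Y_{ij}\ge(1-\varepsilon/4)k\Big]\le(1-\varepsilon/2)^k\,2^{\varepsilon k/4}\le2^{-\varepsilon k/4}.$$

If the shorter side of the rectangle has length $b$, then $k\ge br/2$, so this probability is at most $2^{-\varepsilon br/8}\le2^{-\gamma db}$. There are at most $2\binom rb\binom r{b-1}\le r^{2b}$ such rectangles. By Step 3 and a union bound over the at most $|G|$ trees,
$$\Pr[x\text{ is good and not deep}]\le|G|\sum_{b\ge1}\theta^b\le2\theta|G|.\tag{5}$$
Together, (1), (4) and (5) give $1/2\le3\theta|G|$. ∎

### Proof of Proposition 3

**The function $h$.** Let $N=2^L$ with $L\ge2$. A *word* is an element $w=(w',w'')$ of $\{0,1\}^L\times\{0,1\}^L$, and its *value* is $w'\oplus w''$. A cell has $N$ slots, each meant to hold one word. Each bit $b$ of a word is stored in a pair of variables as $(b,1-b)$. A cell thus has $\nu=4NL$ variables.

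Let $X$ be the set of cells in which every pair is $(0,1)$ or $(1,0)$ and the $N$ words have distinct values. Such a cell has exactly one word of value $0^L$. Let $h$ be 1 if this word is in an odd slot, and 0 otherwise.

We show that $h$ is $(N/4,1/4,1/4)$-hard under the uniform distribution on $X$. Under this distribution, the values form a uniform permutation of $\{0,1\}^L$, and the first halves $w'$ are uniform and independent of each other and of the values.

For item 1 of Definition 2, reveal an entire slot whenever the tree tests one of its variables. Then reveal further slots until exactly $N/4$ are known. As long as the value $0^L$ has not appeared, its slot is uniform among the unrevealed ones. So it appears with probability $1/4$. If it does not appear, then, given everything revealed, each parity of its slot has probability at most $(N/2)/(3N/4)=2/3$. The tree is therefore correct with probability at most $\frac14+\frac34\cdot\frac23=\frac34$.

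For item 2, condition on the values. The variables split into independent groups of four, one group for each bit of each value, and each variable is unbiased. A term $t$ meets at least $|t|/4$ groups, so it holds with probability at most $2^{-|t|/4}$.

**The classifier.** Take $r=2N$. Then $W=2^{16}$ and $n=\Theta(N^3\log N)$. For a cell $(i,j)$, a slot $k$ and a word $w$, define two terms over the variables of that slot:

- $[ij,k,w]^+$ is the conjunction of the variables that equal 1 when the slot holds $w$;
- $[ij,k,w]^-$ is the conjunction of the negations of the variables that equal 0 when it holds $w$.

If every pair is $(0,1)$ or $(1,0)$, both terms say that the slot holds $w$.

Let $A$ be the CNF with a clause $y\vee y'$ for each pair $(y,y')$ of data variables storing a bit. Let $B$ be the DNF with a term $y\wedge y'$ for each such pair, and a term $[ij,k_1,w_1]^+\wedge[ij,k_2,w_2]^+$ whenever $k_1\ne k_2$ and $w_1,w_2$ have the same value. Both formulas are monotone, and $x$ is legal exactly when $A(x)=1$ and $B(x)=0$. For legal $x$, put
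$$\psi(x,u,v)=\begin{cases}0&\text{if }u=\mathbf 0,\\1&\text{if }u\ne\mathbf 0\text{ and }v=\mathbf 0,\\h(x_{\alpha(u)\alpha(v)})&\text{otherwise.}\end{cases}$$
Define $f$ to be 0 if $A(x)=0$, to be 1 if $A(x)=B(x)=1$, and to be $\psi$ otherwise.

This is a grid classifier over $h$, and $r=8\gamma d/\varepsilon$. Since $3W^2\le2^{34}$, Proposition 2 gives $|G|\ge2^{N/16}/(24N^2)$ for every $G$ as in item 3. This proves item 3.

**Two formulas for $f$.** Let $U_p=\overline u_1\wedge\dots\wedge\overline u_{p-1}\wedge u_p$. Define $V_q$ in the same way, and let $V_0=\bigwedge_q\overline v_q$. Below, $p$ and $q$ range over $[K]$, their labels are $i$ and $j$, and $w$ ranges over the words of value $0^L$. Consider the CNF and the DNF
$$C=\Big(\bigvee_pu_p\Big)\wedge\bigwedge_{p,q,w,\ k\text{ even}}\neg\big(U_p\wedge V_q\wedge[ij,k,w]^-\big),$$
$$D=\bigvee_p(U_p\wedge V_0)\ \vee\bigvee_{p,q,w,\ k\text{ odd}}\big(U_p\wedge V_q\wedge[ij,k,w]^+\big).$$
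Data variables occur only positively in $C$ and $D$, and both formulas agree with $\psi$ on legal data. Hence
$$f\equiv A\wedge(B\vee C)\equiv A\wedge(B\vee D).$$
There are only $N^2$ words, so $A$, $B$, $C$ and $D$ have polynomial size.

**From formulas to forests.** We use padding by constant trees, as in [2]. Let $H$ be a forest with an odd number $M$ of trees, and let $E$ be a DNF with $a$ terms. Form $\mathrm{Or}(E,H)$ by adding to $H$ exactly $M$ copies of each term, written as a tree of linear size, and $aM$ trees reduced to a 1-leaf. The result has an odd number $(2a+1)M$ of trees, of which a strict majority is $aM+(M+1)/2$. Counting trees gives:

- $t$ carries $\mathrm{Or}(E,H)$ if $t$ implies a term of $E$ or carries $H$;
- $t$ defeats $\mathrm{Or}(E,H)$ if $t\models\neg E$ and $t$ defeats $H$.

For a CNF $E$, define $\mathrm{And}(E,H)$ dually, with clauses and 0-leaves. Then:

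- $t$ carries $\mathrm{And}(E,H)$ if $t\models E$ and $t$ carries $H$;
- $t$ defeats $\mathrm{And}(E,H)$ if $t$ falsifies a clause of $E$ or defeats $H$.

Applied to complete assignments, these rules show that the two forests compute $E\vee H$ and $E\wedge H$. So $f$ is computed by the polynomial-size forests
$$F^+=\mathrm{And}\big(A,\mathrm{Or}(B,\mathrm{And}(C,\{1\}))\big),\qquad F^-=\mathrm{And}\big(A,\mathrm{Or}(B\vee D,\{0\})\big).$$

**Exactness.** Let $t\models f$, so that $t\models A$. Let $x$ be the data assignment that agrees with $t$ and sets all other data variables to 0. If $B(x)=1$, then $t$ contains a term of $B$, so it carries $F^+$. If $B(x)=0$, then $C(x,u,v)=1$ for all $u,v$ consistent with $t$. Monotonicity in the data gives $t\models C$, and again $t$ carries $F^+$.

Now let $t\models\neg f$, and let $x$ agree with $t$ and set all other data variables to 1. If $A(x)=0$, then $t$ falsifies a clause of $A$, so it defeats $F^-$. If $A(x)=1$, then $B\vee D$ is false at $(x,u,v)$ for all $u,v$ consistent with $t$. Monotonicity gives $t\models\neg(B\vee D)$, and again $t$ defeats $F^-$.

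Items 1 and 2 follow from Proposition 1. ∎

### Proof of Proposition 4

Any Boolean function of $k$ trees of size at most $s$ is computed by a tree of size at most $s^k$. To build it, repeatedly replace every leaf with the next tree, label the final leaves, and remove repeated tests. For $k=m$, this gives a single tree computing $F$, which is an exact forest.

Now let $k=(m+1)/2$. An instance is negative exactly when some $k$ trees all output 0. So $F$ is the conjunction of the $a=\binom mk\le2^{m-1}$ disjunctions of $k$ of its trees. Take one tree for each disjunction, together with $a-1$ trees reduced to a 0-leaf. This forest computes $F$ and has size at most $2^ms^k$. Every implicant of $F$ implies all $a$ disjunctions, so it carries the new forest. ∎

### Proof of Proposition 5

Since $m\log s\ge3$, constant factors can be absorbed into $(m\log s)^c$. If $\tilde s\le1$, there is nothing to prove. Taking $c$ large enough, we may therefore assume that the integers $N$ and $\ell$ below are positive.

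**Item 1.** The argument is of the discriminator type used for threshold circuits [7, 8]. Put
$$k=(m+1)/2,\qquad r=\lceil k^2\ln s\rceil,\qquad N=\lfloor s/(5r)\rfloor.$$
The variables are $u_j$ and $x_{j,i,a}$, for $j\in[r]$, $i\in[k]$ and $a\in[N]$. The tree $T_i$ outputs 1 if $u=\mathbf 0$. Otherwise it finds the first $j$ with $u_j=1$ and outputs $\bigwedge_ax_{j,i,a}$. Its size is $2r(N+1)+1\le s$. Let $F$ consist of $T_1,\dots,T_k$ and $k-1$ trees reduced to a 1-leaf. Then $F\equiv T_1\vee\dots\vee T_k$.

For a uniformly random map $\sigma:[r]\to[k]$, the term $t_\sigma=\bigwedge_{j,a}x_{j,\sigma(j),a}$ is an implicant of $F$. For uniformly random $j\in[r]$ and $\mathbf a\in[N]^k$, let $y=y_{j,\mathbf a}$ be the instance with $u=e_j$ in which the $k$ variables $x_{j,i,a_i}$ are 0 and all other $x$-variables are 1. This instance is negative.

Let $T$ be any tree. Call $j$ *weak* if some $y_{j,\mathbf a}$ reaches a 0-leaf of $T$ along a path that fails to test one of the $k$ variables $x_{j,i,a_i}$. Fix such an $\mathbf a$ and $i$ for each weak $j$. If $\sigma(j)=i$, flipping the untested variable gives an instance that is covered by $t_\sigma$ and reaches the same 0-leaf. So, if there are $b$ weak indices,
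$$\Pr[t_\sigma\models T]\le(1-1/k)^b\le1-b/r+e^{-r/k},$$
where the second inequality follows from convexity in $b\in[0,r]$.

If $j$ is not weak and $T(y_{j,\mathbf a})=0$, the path tests all $k$ of these variables, so the leaf determines $(j,\mathbf a)$. Hence $\Pr[T(y)=0]\le b/r+|T|/(rN^k)$. Since $e^{-r/k}\le s^{-k}\le N^{-k}$, we obtain
$$\Pr[t_\sigma\models T]-\Pr[T(y)=1]\le2|T|/N^k.$$

Let $G$ be positively exact and equivalent to $F$. Every $t_\sigma$ implies more than half of its trees, and every $y$ satisfies at most half of them. These two counts are integers, so they differ by at least 1. Summing the last inequality over $T\in G$ gives $|G|\ge N^k/2\ge\tilde s^{\,k}$.

**Item 2.** Put $\Lambda=2^{46}m^{14}\log^6s$ and $\ell=\lfloor\log(s/\Lambda)\rfloor$. Split $\nu=m\ell$ variables into $m$ blocks of length $\ell$, and let $h$ be the majority of the parities of the blocks.

We check that $h$ is $(m\ell,1/(2m),1)$-hard under the uniform distribution. Item 2 of Definition 2 is immediate. For item 1, let $\chi\in\{-1,1\}$ be $-1$ raised to the sum of all $\nu$ variables. A tree $T$ of depth less than $\nu$ leaves a variable free at every leaf, so $\mathbb E[T\chi]=0$. To compute $\mathbb E[h\chi]$, pair the vectors of block parities that differ only in the last coordinate. A pair contributes only if its first $m-1$ coordinates are balanced, and all such contributions have the same sign. Therefore
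$$\Pr[T\ne h]\ge\big|\mathbb E[(h-T)\chi]\big|=2^{-m}\binom{m-1}{(m-1)/2}\ge\frac1{2m}.$$

Take $r=16m^2\ell$, so that $W=2^{14}m^2$ and $K=2^{22}m^7\ell^3$. For $k\in[m]$, define a tree $T_k$ as follows. It scans $u$ for its first 1, and outputs 0 if there is none. It then scans $v$ for its first 1, and outputs 1 if there is none. Otherwise it outputs the parity of block $k$ of the cell $x_{\alpha(u)\alpha(v)}$. Its size is
$$K^22^{\ell+1}+2K+1\le K^22^{\ell+2}\le\Lambda2^\ell\le s.$$

The forest $\{T_1,\dots,T_m\}$ computes a grid classifier of order $r=8\gamma d/\varepsilon$ over $h$, and $3W^2\le2^{30}m^4$. By Proposition 2, every equivalent forest $G$ with gap at most $2^{-30}n/m^4$ satisfies
$$|G|\ge\frac{2^{m\ell}}{6r^2}\ge\Big(\frac s{12\Lambda r^2}\Big)^m\ge\tilde s^{\,m}.\qquad∎$$

### Proof of Proposition 6

It is enough to extend Proposition 2. Let $t_p$ and $t'_q$ now be shortest tree-specific explanations. Steps 1 and 2 use only that they are implicants of $f$ and $\neg f$ that cover their instances and have at most $g$ literals more than the optimum. The voting rule enters only in (3).

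By the definition of tree-specific explanations,
$$\sum_{T\in G}\Big(\sum_{i\in I_0}\min\nolimits_{t_{p_i}}T-\sum_{j\in J_0}\max\nolimits_{t'_{q_j}}T\Big)>0.$$
Take a tree $T$ whose summand is positive. Sort its $r'$ minima and its $r'$ maxima in decreasing order. At some rank, the minimum exceeds the maximum. Let $\lambda$ be that minimum, which is a leaf value of $T$. Then
$$\big|\{i\in I_0:\min\nolimits_{t_{p_i}}T\ge\lambda\}\big|>\big|\{j\in J_0:\max\nolimits_{t'_{q_j}}T\ge\lambda\}\big|.$$
So (3) holds for the Boolean tree obtained from $T$ by labelling a leaf 1 exactly when its value is at least $\lambda$. Step 3 goes through with this tree.

Relabelling does not change any path, so (4) is unaffected. There are at most $|G|$ pairs $(T,\lambda)$, so the union bound (5) also holds. The conclusion follows as before. ∎
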